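# Learning Polytopes and Truncated Gaussians from Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions with an unknown convex support have resisted efficient learning from independent samples. No efficient algorithm is known for the uniform distribution on a general polytope, and the best estimators for a Gaussian under unknown convex truncation use $d^{O(\sqrt d)}$ samples. We study both problems when the data are one trajectory of Glauber dynamics. Our first algorithm learns every polytope with $m$ facets and aspect ratio $R$ in time $(mR/\varepsilon)^{O(\log m)}$, and in polynomial time when the facet normals are slightly perturbed. It uses no queries and no negative examples. Our second algorithm estimates a Gaussian under an arbitrary unknown convex truncation in polynomial time. It has a closed form and needs no mixing assumption. We also prove that this estimation problem requires $\exp(\Omega(d^{1/5}))$ independent samples, even with identity covariance and constant survival probability. Thus efficient estimation under unknown convex truncation is impossible from independent samples and possible from a trajectory.

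## 1 Introduction

Data are often confined to a region that the analyst does not know, because of feasibility constraints or selection rules. Two basic questions in learning theory concern convex regions. The first asks whether a polytope can be learned efficiently from uniformly distributed points. Algorithms exist for parallelepipeds [10] and simplices [2], and the general case is a long-standing question [2, 12]. The second asks whether a Gaussian can be estimated efficiently after truncation to an unknown convex set. Polynomial-time algorithms cover boxes, halfspaces and sets with boundaries of constant degree [18, 19, 28], while general convex sets require $d^{O(\sqrt d)}$ time with current methods [15, 18].

We consider data generated by *Glauber dynamics*, which redraws one random coordinate at a time from its conditional law. This is a standard model for a system whose components adjust one at a time, here under shared constraints. The learner remains passive and sees only points of the support.

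**PAD (Probe And Decode): learning polytopes.** Our first algorithm learns any polytope with $m$ facets, up to relative volume error $\varepsilon$, in time $(mR/\varepsilon)^{O(\log m)}$ (Theorem 1). To our knowledge, this is the first quasi-polynomial guarantee for general polytopes from passively observed uniform points. Under a separation condition, which holds after a small random perturbation of the normals, the running time is polynomial in all parameters.

**BSM (Bracketed Score Matching): learning truncated Gaussians.** Our second algorithm recovers the untruncated Gaussian to total variation error $\varepsilon$ from $\operatorname{poly}(d,\kappa,1/\alpha)/\varepsilon^2$ updates (Theorem 2). Here $\kappa$ bounds the condition number and $\alpha$ is the survival probability. If the truncation set contains a ball at moderate distance from the mean, $\alpha$ may even be exponentially small. The set itself is never estimated.

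**Membership probes from passive data.** The main tool behind PAD is a statistic of a short window of updates. Its expectation approximates the probability that several prescribed displacements of a random point all stay in the body (Lemma 1). Signed combinations of these statistics reveal a few coordinates of the facet normals at a time. A counting argument shows that $O(\log m)$ coordinates at a time suffice.

**Lower bound.** Estimating the mean of a convexly truncated Gaussian to constant accuracy requires $\exp(\Omega(d^{1/5}))$ independent samples (Theorem 3). Together with Theorem 2, this answers the second question in both data models. Our answer to the first question is for trajectories, and its i.i.d. version remains open.

## 2 Preliminaries & Problem Statement

**Notation.** We take $d\ge2$ and $\varepsilon,\delta\in(0,1)$. We write $|x|$ for the Euclidean norm, $z_+=\max(z,0)$, and $|a\wedge b|$ for the area of the parallelogram spanned by $a$ and $b$. The letters $c,C$ denote positive universal constants. Running times count arithmetic operations on real numbers. Auxiliary symbols are local to each of the three results.

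### 2.1 Glauber Dynamics & The Data Model

Let $\pi$ be a density on $\mathbb R^d$. At step $t$, an index $I_t$ is chosen uniformly from $[d]$. The state $X_t$ is obtained from $X_{t-1}$ by redrawing coordinate $I_t$ from its conditional law under $\pi$. We observe $X_0,\dots,X_T$, which almost surely determines the indices.

We assume $X_0\sim\pi$. Then each $X_t$ has law $\pi$, even conditionally on the indices. If instead $X_0$ has density at most $M\pi$, every failure probability below is multiplied by at most $M$.

Both algorithms use the following fact. Given the past, consecutive updates of one coordinate are independent draws from the same one-dimensional law, and only the last draw affects the future.

### 2.2 The Learning Problems

**Polytopes.** Here $\pi$ is uniform on an unknown polytope $K$ with at most $m$ facets, so $m>d$. The polytope contains a unit ball and lies in the concentric ball of radius $R$. Given $m$ and $R$, we seek a polytope $\widehat K$ with
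$$\operatorname{vol}(\widehat K\triangle K)\le\varepsilon\operatorname{vol}(K).$$
Our algorithm commutes with translations, so in the analysis we put the unknown center at the origin.

**Truncated Gaussians.** Here $\pi=w\mathbf 1_S/\alpha$, where $w$ is the density of $\mathcal N(\mu,\Sigma)$ and $\alpha=\int_Sw$. All of $\mu,\Sigma,S$ are unknown. We seek a Gaussian within total variation distance $\varepsilon$ of $\mathcal N(\mu,\Sigma)$.

### 2.3 Spectral Gap and Isoperimetry

For the uniform law on a convex body, Glauber dynamics is coordinate hit-and-run. Theorem 1 uses two known results.

**Fact A** ([16], with [23]). If a convex body contains a unit ball, coordinate hit-and-run has spectral gap $\Omega(1/(d^3C_{\rm PI}))$, where $C_{\rm PI}$ is the Poincaré constant of its uniform law. This constant is at most the squared diameter. In our setting, therefore, $\mathrm{gap}\ge c/(d^3R^2)$.

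Any inverse-polynomial bound would suffice; see also [21].

**Fact B** ([9]). If a polytope $K$ lies in a convex body $Q$, then
$$\min\{\operatorname{vol}K,\operatorname{vol}(Q\setminus K)\}\le\operatorname{diam}(Q)\operatorname{vol}_{d-1}(\partial K\cap\operatorname{int}Q).$$

## 3 Related Work

**Learning Polytopes.** The algorithms of [2, 10] use moments and independent component analysis, which exploit the special structure of simplices and parallelepipeds. General convex bodies require $2^{\Omega(\sqrt d)}$ samples [12]. For polytopes with polynomially many facets, polynomially many samples suffice and the difficulty is computational. Intersections of $m$ halfspaces can be learned from labeled Gaussian examples in time $d^{\operatorname{poly}(1/\varepsilon)\log m}$ [14], and efficiently with membership queries [17]. Our setting provides neither labels nor queries, and our exponent does not depend on $\varepsilon$.

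**Unknown Truncation.** Daskalakis et al. [6] estimate truncated Gaussians given a membership oracle for $S$. Kontonis, Tzamos and Zampetakis [15] remove the oracle at a cost exponential in a power of the Gaussian surface area, and Lee, Mehrotra and Zampetakis [18] extend this to general covariances. Recent work gives optimal sample complexity for one halfspace [19], and time $d^{O(k)}/\varepsilon^2$ for boundaries of degree $k$ [28]. The sample lower bound of [15] and the statistical query lower bound of [8] use nonconvex sets. Convexity does help with a related task: convex truncation of a standard Gaussian can be *detected* from $O(d)$ samples [7]. Theorem 3 shows that estimation is much harder.

**Learning from Dynamics.** Random-walk examples make DNF formulas learnable [5]. Bresler, Gamarnik and Shah [4] introduced short update windows for learning Ising models. Gaitonde, Moitra and Mossel [11] used repeated updates of one site to obtain conditionally independent draws, and so bypassed the noisy parity barrier for Markov random fields. Tirukkonda, Rayas and Dasarathy [25] and Shen et al. [24] use a repeated update to overwrite an earlier draw in Gaussian graphical models. Lemma 1 uses both of these devices. Those works concern sparse models with full support, whereas our constraints may couple all coordinates.

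**Other Techniques.** BSM is a form of weighted score matching [13]. Earlier versions for restricted domains build their weights from a known boundary [20, 27]. Extending and pruning prefixes is standard in population recovery, where logarithmic-size sets of coordinates also appear [26]. Lemma 3 is a Sauer–Shelah-type bound [1], proved by the standard-monomial method [3]. Our lower bound uses random cuts in the manner of Nazarov's body [22, 14].

## 4 PAD: Probe And Decode

### 4.1 Intuition

Write $K=\{x:a_F\cdot x\le1\text{ for all facets }F\}$, so that $1/R\le|a_F|\le1$. Let $\sigma_F(x)=1-a_F\cdot x$ be the slack of $F$. For $v$ in the ordered set $V=(e_1,-e_1,\dots,e_d,-e_d)$, the reciprocal of the distance from $x$ to $\partial K$ in direction $v$ is
$$h_v(x)=\max_F\frac{a_F\cdot v}{\sigma_F(x)}.$$
If $x$ is very close to one facet, the numbers $h_v(x)$ are nearly proportional to $(a_F\cdot v)_+$. They therefore encode its normal.

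There are two obstacles. First, we cannot observe $h_v(x)$. We can, however, estimate the joint distribution of a few of these numbers.

Fix coordinates $i_1,\dots,i_j$, displacements $t_1,\dots,t_j\in\mathbb R$, and a tolerance $0<\eta\le1/j$. Split a window of $6j$ updates into $j$ blocks of six. Call the window *matching* if, for every $l$, all updates in block $l$ are at coordinate $i_l$. In that block, let $y_0$ be the initial value of the coordinate and let $y_1,\dots,y_6$ be the draws. Define
$$Z_l=9|y_2-y_3|\,|y_4-y_5|\cdot\frac{\mathbf 1\{|y_1-y_0-t_l|\le\eta\}}{2\eta}\cdot\frac{\mathbf 1\{|y_6-y_0|\le\eta\}}{2\eta},$$
$$W=d^{6j}\,\mathbf 1\{\text{matching}\}\prod_{l=1}^jZ_l.$$
The first draw probes the displaced point, and the last returns near the starting point. The middle four cancel the unknown chord length.

**Lemma 1 (Probes).** *We have $0\le W\le(9d^6R^2/\eta^2)^j$ and*
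$$\Big|\mathbb EW-\pi\{x:x+t_le_{i_l}\in K\text{ for all }l\le j\}\Big|\le4dj^2\eta.$$

The second obstacle is that the cost is exponential in $j$. We can read only a few coordinates of a normal at once, and we are not told which facet they belong to. We therefore round each normal to a word over a finite alphabet and list all words consistent with the observed fragments.

### 4.2 The PAD Algorithm

The algorithm takes a fragment size $k$ and a bin width $\Delta\le\varepsilon/(20d^2R)$. Set
$$N=2dm+1,\qquad\gamma=\frac{\Delta}{10N},\qquad\theta=\frac{\varepsilon}{8md^2R},\qquad\zeta=\frac{\theta\gamma}{60dR},$$
$$\rho=\frac{\gamma^3\zeta^2}{16m^2dR},\qquad\tau=2d\zeta\rho=\frac{\theta\gamma\rho}{30R},\qquad\eta=\frac{\tau}{2^{k+4}d(k+1)^2}.$$

For an *offset* $o\in[N]$, the *thresholds* are the numbers $10\gamma o+l\Delta$, with $l=0,1,\dots$, that are at most 2. They divide $[0,\infty)$ into at most $q=\lceil3/\Delta\rceil$ *bins*, closed on the left. The bounded bins have length at most $\Delta$ and cover $[0,1]$.

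A *word* assigns a bin to every $v\in V$. A *fragment* $(J,\omega)$ assigns a bounded bin $\omega_v$ to every $v$ in a nonempty set $J\subseteq V$ with $|J|\le k$. For a *pivot* $p\in V$, define
$$P_p(J,\omega)=\pi\{x:\ 1\le\rho h_p(x)<1+\gamma,\ \ \rho h_v(x)\in\omega_v\text{ for all }v\in J\}.$$
For $b>0$, the events $\{\rho h_v(x)<b\}$ and $\{x+(\rho/b)v\in K\}$ agree up to a null set. For $b=0$, the first event is empty. Writing each interval indicator as a difference therefore expresses $P_p(J,\omega)$ as a signed sum of at most $2^{k+1}$ probabilities from Lemma 1, each with $j\le k+1$. Let $\widehat P_p(J,\omega)$ be the same signed sum of the averages of $W$ over all windows of the trajectory.

**Algorithm 1 (PAD).**

1. Initialize a set of directions $U=V$.
2. For every pivot $p$ and offset $o$:
   - Accept each fragment with $\widehat P_p(J,\omega)\ge3\tau$.
   - Starting from the empty word, extend prefixes by one bounded bin at a time. Keep a prefix only if all its fragments are accepted.
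   - Abandon this pair $(p,o)$ if the kept list ever exceeds $(2dq)^k$ prefixes.
   - For each complete word $\omega$, add to $U$ the vector $u$ with $u_i=\min\omega_{e_i}-\min\omega_{-e_i}$.
3. Return $\widehat K=\{x:u\cdot x\le\max_{t\le T}u\cdot X_t\text{ for all }u\in U\}$.

Two lemmas explain why this works. Call $F$ *heavy* if $\pi(\operatorname{conv}(F\cup\{0\}))\ge\theta$. When $a_F\cdot p>0$, the *facet word* of $F$ assigns to $v$ the bin containing
$$\beta_{F,v}=\frac{(a_F\cdot v)_+}{a_F\cdot p}.$$

**Lemma 2 (Separation).** *For every pivot $p$ there is an offset, called clean, with the following properties.*

1. *If a fragment is not the restriction of a facet word, then $P_p(J,\omega)\le\tau$.*
2. *If $F$ is heavy and $a_F\cdot p=\|a_F\|_\infty$, then its word uses only bounded bins, and all its fragments satisfy $P_p(J,\omega)\ge4\tau$.*

A consistent word may combine fragments from different facets. The next lemma limits how many such words there can be.

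**Lemma 3 (Counting).** *If the restriction of $\mathcal C\subseteq[q]^n$ to every set of $k$ positions takes fewer than $2^k$ values, then $|\mathcal C|\le(nq)^{k-1}$.*

### 4.3 Performance Guarantees

The following assumption is needed only for the second part of the theorem.

**Assumption 1 (Separated normals).** For some known $\nu\in(0,1]$, the projections of the unit facet normals onto the first two coordinates have length at least $\nu$ and pairwise angles at least $\nu$.

**Theorem 1.** *With probability at least $1-\delta$, PAD returns $\widehat K$ with $\operatorname{vol}(\widehat K\triangle K)\le\varepsilon\operatorname{vol}K$ in each of the following cases.*

*(a) For every polytope, with $k=\lfloor\log_2m\rfloor+1$ and $\Delta=\varepsilon/(20d^2R)$, using trajectory length and running time*
$$(mR/\varepsilon)^{O(\log m)}/\delta.$$

*(b) Under Assumption 1, with $k=5$ and $\Delta=\min\{\varepsilon/(20d^2R),\nu^2/8\}$, using trajectory length and running time*
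$$\big(mR/(\varepsilon\nu)\big)^{O(1)}/\delta.$$

**Remark 1 (Smoothed polytopes).** Suppose the normals are arbitrary unit vectors perturbed by independent $\mathcal N(0,s^2I)$ noise, with $s\le1$. The projection of one normal is within distance $t$ of the line through another with probability at most $t/s$. With probability $1-\delta/2$, all normals also have length $\operatorname{poly}(m,1/\delta)$. A union bound gives Assumption 1 with probability $1-\delta$ and $1/\nu=\operatorname{poly}(m,1/s,1/\delta)$.

*Proof Strategy.* Lemmas 1 and 2 put an approximate normal of every heavy facet in $U$, and Lemma 3 keeps $U$ small. Spurious directions do little harm, because their halfspaces contain the entire trajectory. Isoperimetry shows that omitting the light facets adds little volume. The full proof is in Appendix A.1.

## 5 BSM: Bracketed Score Matching

### 5.1 Intuition

Let $\Theta=\Sigma^{-1}$, with rows $\Theta_i$. The score of the untruncated Gaussian is affine:
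$$s_i(x):=\partial_i\log w(x)=-\Theta_i\cdot(x-\mu)=\theta_i\cdot\psi(x),$$
where $\psi(x)=(1,x-X_0)$ and $\theta_i=(s_i(X_0),-\Theta_i)$. Score matching identifies $\theta_i$ through integration by parts, but truncation adds unknown boundary terms.

Suppose coordinate $i$ is updated three times in a row, and sort the draws as $l<y<r$. If $S$ is convex, the whole segment between the outer draws lies in $S$. Given $l$ and $r$, the middle draw is therefore a Gaussian truncated to a *known* interval.

Let $Z$ be the state containing the middle draw. Let $g$ and $g'$ be the value and derivative at $y$ of the function $u\mapsto\min\{u-l,r-u,1\}$.

**Lemma 4 (Bracket identity).** *Suppose every axis-parallel line meets $S$ in an interval. Conditionally on the past and on the next three updates being at $i$, the vector*
$$\xi=g'\psi(Z)+g\,(0,e_i)+g\,\psi(Z)\psi(Z)^\top\theta_i$$
*has mean zero.*

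### 5.2 Algorithm

**Algorithm 2 (BSM).**

1. For each $i$, sum over all windows $I_{t+1}=I_{t+2}=I_{t+3}=i$ to form
$$A_i=\sum g\,\psi(Z)\psi(Z)^\top,\qquad b_i=\sum\big(g'\psi(Z)+g\,(0,e_i)\big).$$
2. Compute $\widehat\theta_i=-A_i^{-1}b_i$ and write it as $(\widehat h_i,-M_i)$. Let $M$ be the matrix with rows $M_i$.
3. Set $\widehat\Theta=(M+M^\top)/2$ and $\widehat\mu=X_0+\widehat\Theta^{-1}\widehat h$. Return $\mathcal N(\widehat\mu,\widehat\Theta^{-1})$.

The algorithm has no tuning parameters and takes $O(Td^2+d^4)$ operations.

### 5.3 Performance Guarantee

**Assumption 2.** We have $I\preceq\Sigma\preceq\kappa I$, and every axis-parallel line meets the measurable set $S$ in a possibly empty interval.

This includes all convex sets and all monotone sets. To quantify how thin $S$ is, let $\Gamma\ge1$ satisfy
$$\pi\{x:x+te_i\notin S\}\le\Gamma|t|\qquad\text{for all }i\text{ and }t.$$

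**Lemma 5.** *Under Assumption 2 one may take $\Gamma=1/\alpha$. If $S$ is convex and contains a ball with center $z$ and radius $r\le1$, one may also take $\Gamma=(d+|z-\mu|^2)/r$.*

**Theorem 2.** *Under Assumption 2, there is a universal constant $C$ such that, if*
$$T\ge\frac1{\varepsilon^2}\left(\frac{d\,\kappa\,\Gamma\log(e/\alpha)}{\delta}\right)^{C},$$
*then with probability at least $1-\delta$ the output of BSM is within total variation distance $\varepsilon$ of $\mathcal N(\mu,\Sigma)$.*

**Remark 2.** In the second case of Lemma 5, integrating $w$ over the ball gives $\log(e/\alpha)=O(d\log(\kappa d/r)+|z-\mu|^2)$. The bound is then polynomial in $d$, $\kappa$, $1/r$ and $|z-\mu|$. Our proof gives a large constant $C$, which we have not optimized.

*Proof Strategy.* By Lemma 4, the error is $A_i^{-1}$ applied to a sum of martingale differences. To bound $A_i$ from below without mixing, we use the increments of the trajectory. They are axis-parallel, so their outer products sum to a diagonal matrix. Appendix A.2 gives the proof.

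## 6 Sample Lower Bound for Independent Data

**Theorem 3.** *Let $d$ be sufficiently large and let $n\le\exp(c\,d^{1/5})$. For every estimator $\widehat\mu$, there are a mean $\mu\in\{0,e_1/100\}$ and a convex body $S\subset\mathbb R^{d+1}$ with $\mathcal N(\mu,I)(S)\ge1/20$ for which the following holds. Given $n$ independent samples from $\mathcal N(\mu,I)$ conditioned on $S$,*
$$\mathbb P\big(|\widehat\mu-\mu|\ge1/200\big)\ge1/3.$$

**Remark 3.** Theorem 2 applies to these instances with $\kappa=1$ and $\Gamma=20$, so $\operatorname{poly}(d)$ updates suffice. Any method that first thins the trajectory to independent samples needs $\exp(\Omega(d^{1/5}))$ of them.

The proof, in Appendix A.3, constructs a random convex set that behaves like independent random rejection on any sample of this size. The rejection probabilities are chosen to hide the shift in the mean.

## 7 Discussion

Repeated updates of a coordinate expose the conditional law on a single line. PAD uses this information to locate the boundary of the support, and BSM uses it to remove the boundary's effect.

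Three gaps remain. The worst-case bound for polytopes is quasi-polynomial, and the output may have more than $m$ facets. The logarithm of the i.i.d. sample complexity under convex truncation lies between $\Omega(d^{1/5})$ and $O(\sqrt d\log d)$. Finally, the best polynomial dependence in Theorem 2 is unknown.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Put $H=(mR/\Delta)^k$. In both cases of the theorem, $q$, $N$, $1/\tau$, $1/\eta$ and $1/\mathrm{gap}$ are at most fixed powers of $mR/\Delta$. We show that $T=\lceil H^C/\delta\rceil$ suffices. The running time is then $TH^{O(1)}$.

**Step 1: the estimates are accurate.** The transition operator $\mathsf P$ is an average of orthogonal projections in $L^2(\pi)$, so it is positive semidefinite. Consider a statistic of $L$ consecutive updates that is bounded by $B$. By the Markov property, its covariance at lag $t\ge L$ is at most $B^2(1-\mathrm{gap})^{t-L}$. Its average over $n$ successive windows thus has variance at most
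$$\frac{2B^2(L+1/\mathrm{gap})}{n}.$$

The algorithm uses $H^{O(1)}$ statistics, each bounded by $H^{O(1)}$ by Lemma 1. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$ all their averages are within $\tau/2^{k+2}$ of their means. Each bias is at most $4d(k+1)^2\eta=\tau/2^{k+2}$. Hence $|\widehat P_p-P_p|\le\tau$ for every pivot, offset and fragment. We work on this event in Steps 2 and 3.

**Step 2: heavy facets are found.** Fix a pivot and its clean offset. By Lemma 2, every accepted fragment is the restriction of a facet word, and there are at most $m$ facet words.

In case (a), each kept list therefore takes at most $m<2^k$ values on any $k$ positions. By Lemma 3, the run is not abandoned.

In case (b), suppose two facet words have the same bounded bins in their first four positions. The projections of $a_F/(a_F\cdot p)$ and $a_G/(a_G\cdot p)$ onto the first two coordinates are then within $3\Delta<\nu^2/2$ of each other. If $F\ne G$, Assumption 1 puts them at distance at least $\nu\sin\nu\ge\nu^2/2$. So $F=G$. Testing the first four positions together with any fifth now shows that a kept prefix is determined by its first four letters. Every list has size at most $q^4$, and again the run is not abandoned.

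Let $F$ be heavy, and choose $p$ with $a_F\cdot p=\|a_F\|_\infty$. At the clean offset all fragments of its word are accepted, so the word survives. Thus $U$ contains a vector $u$ with
$$\big\|u-a_F/(a_F\cdot p)\big\|_\infty\le\Delta.\tag{1}$$

**Step 3: little volume is added.** Let $Q$ be the intersection of $[-R,R]^d$ with the halfspaces of the heavy facets. The cone over a facet $F$ has volume $\operatorname{vol}_{d-1}(F)/(d|a_F|)$. Hence each light facet has area at most $d\theta\operatorname{vol}K$. The set $\partial K\cap\operatorname{int}Q$ is covered by light facets, so Fact B gives
$$\min\{\operatorname{vol}K,\operatorname{vol}(Q\setminus K)\}\le2R\sqrt d\cdot md\theta\operatorname{vol}K\le\tfrac\varepsilon4\operatorname{vol}K.$$
Therefore $\operatorname{vol}Q\le(1+\varepsilon/4)\operatorname{vol}K$.

Let $x\in\widehat K$. Since $V\subseteq U$, we have $x\in[-R,R]^d$. For $F$ and $u$ as in (1), some $t$ satisfies $u\cdot(x-X_t)\le0$. Using $a_F\cdot p\le1$, we obtain
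$$a_F\cdot x\le a_F\cdot X_t+\Delta\|x-X_t\|_1\le1+2dR\Delta.$$
Both $\widehat K$ and $K$ thus lie in $(1+\varepsilon/(10d))Q$, and
$$\operatorname{vol}(\widehat K\setminus K)\le\big(e^{\varepsilon/10}(1+\varepsilon/4)-1\big)\operatorname{vol}K\le\tfrac\varepsilon2\operatorname{vol}K.$$

**Step 4: little volume is removed.** If $f$ vanishes on a set $A$, Cauchy–Schwarz gives $\operatorname{Var}_\pi f\ge\pi(A)\|f\|_2^2$. The restriction of $\mathsf P$ to $A^c$ therefore has norm at most $1-\mathrm{gap}\cdot\pi(A)$. So the trajectory avoids $A$ with probability at most $\exp(-T\,\mathrm{gap}\,\pi(A))$.

We always have $|U|\le U_*:=2d+2dN(2dq)^k$. Moreover, $U$ lies in a deterministic set of at most $2d+Nq^{2d}$ vectors. For each nonzero $u$ in that set, take the cap $\{x\in K:u\cdot x\ge b_u\}$ of measure $\varepsilon/(2U_*)$. By a union bound, the trajectory visits every such cap with probability at least $1-\delta/2$.

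On this event, each constraint of $\widehat K$ removes at most an $\varepsilon/(2U_*)$ fraction of $K$. Hence $\operatorname{vol}(K\setminus\widehat K)\le(\varepsilon/2)\operatorname{vol}K$. ∎

### A.2 Proof of Theorem 2

Let $n=T-2$, and define $D\ge1$ by $D^4=\mathbb E_\pi(1+|X-\mu|)^4$. The chi-squared moment generating function gives
$$\pi\{|X-\mu|^2>\kappa u\}\le\alpha^{-1}2^{d/2}e^{-u/4}.$$
Consequently $D^2\le C\kappa(d+\log(1/\alpha))$. Set
$$p=\frac{\delta}{100d},\qquad R_0=\frac Dp,\qquad\lambda=\frac{p}{8d\Gamma R_0}.$$
Let $\mathcal F_t$ be the history up to time $t$. Let $\bar A_i$ be the sum over $0\le t<n$ of the conditional expectation, given $\mathcal F_t$, of the contribution to $A_i$ from the window starting at $t$.

**Lemma 6 (Design).** *If $n\ge Cd^2/\delta$, then with probability at least $1-3\delta/4$ we have $|X_0-\mu|\le R_0$ and $\bar A_i\succeq n\lambda^{12}I$ for all $i$.*

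**Fluctuations.** Given the indices, $Z$ is one of three states, each with law $\pi$. Also $0\le g\le1$, $|g'|\le1$ and $|s_i(x)|\le|x-\mu|$. Therefore
$$|\xi|\le2(1+|Z-\mu|)\,|\psi(Z)|.$$
The $L^4$ norm of each $|\psi(X_t)|$ is at most $2D$. So, given the indices, both $\mathbb E|\xi|^2$ and $\mathbb E\|g\psi(Z)\psi(Z)^\top\|_F^2$ are at most $48D^4$.

Split the windows according to their starting time modulo 3. Each of $b_i+A_i\theta_i=\sum\xi$ and $A_i-\bar A_i$ is then a sum of three martingales, the first by Lemma 4. A window is at coordinate $i$ with probability $d^{-3}$, so
$$\sum_i\mathbb E\Big[|b_i+A_i\theta_i|^2+\|A_i-\bar A_i\|_F^2\Big]\le d\cdot2\cdot3\cdot48D^4\frac n{d^3}\le72D^4n.$$
With probability at least $1-\delta/4$, all these norms are at most $17D^2\sqrt{n/\delta}$.

Put $\varepsilon_0=34D^2/(\lambda^{12}\sqrt{n\delta})$. If $\varepsilon_0\le1$, then on this event and that of Lemma 6,
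$$A_i\succeq\tfrac12n\lambda^{12}I,\qquad|\widehat\theta_i-\theta_i|=|A_i^{-1}(b_i+A_i\theta_i)|\le\varepsilon_0.$$

**Total variation.** The hypothesis on $T$ ensures that
$$n\ge\frac{102^2\kappa^2dR_0^2D^4}{\delta\lambda^{24}\varepsilon^2},\qquad\text{so}\qquad\varepsilon_0\le\frac{\varepsilon}{3\kappa\sqrt dR_0}.$$
Both $\|\widehat\Theta-\Theta\|_F$ and $|\widehat h-\Theta(\mu-X_0)|$ are at most $\sqrt d\,\varepsilon_0$. Thus $E=\Sigma^{1/2}\widehat\Theta\Sigma^{1/2}-I$ satisfies $\|E\|_F\le\kappa\sqrt d\,\varepsilon_0\le1/3$, and $I/(2\kappa)\preceq\widehat\Theta\preceq3I/2$. It follows that
$$|\widehat\mu-\mu|=\big|\widehat\Theta^{-1}\big(\widehat h-\widehat\Theta(\mu-X_0)\big)\big|\le4\kappa\sqrt dR_0\varepsilon_0.$$
Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$,
$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\widehat\mu,\widehat\Theta^{-1})\big)\le\tfrac12\|E\|_F^2+\tfrac34|\widehat\mu-\mu|^2\le13\kappa^2dR_0^2\varepsilon_0^2\le2\varepsilon^2.$$
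Pinsker's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

Write $x=(t,y)\in\mathbb R\times\mathbb R^d$ and define
$$\Omega=[0,1]\times\{|y|^2\le d\},\qquad s=\frac{d-|y|^2}{\sqrt d},\qquad k=\lfloor d^{1/5}\rfloor.$$
For $b\in\{0,1\}$, let $\mu_b=be_1/100$. It suffices to treat $n\le e^{k/100}$.

**Step 1: approximating a constant by exponentials.** Set $A=\sqrt k/4$ and $a_0=A/k^2$. Let $T_k$ be the Chebyshev polynomial, and put
$$P(a)=T_k\!\left(\frac{A+a_0-2a}{A-a_0}\right).$$
Let $a_0<\dots<a_k=A$ be its extremal points, so that $P(a_j)=(-1)^j$. The Lagrange weights for extrapolation to zero are $c_j=\prod_{l\ne j}a_l/(a_l-a_j)$, and $c_j$ has sign $(-1)^j$. Hence, for $k\ge2$,
$$\sum_j|c_j|=P(0)=T_k\!\left(\frac{k^2+1}{k^2-1}\right)\le\left(\frac{k+1}{k-1}\right)^k\le9.$$
For $s\ge0$, the interpolation remainder for $a\mapsto e^{-as}$ gives
$$\operatorname{err}(s):=\Big|1-\sum_jc_je^{-a_js}\Big|\le\frac{(As)^{k+1}}{(k+1)!}\le e^{eAs-k}.$$
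For standard Gaussian $y$ and $u\ge0$, we have $\mathbb Ee^{us}=e^{u\sqrt d}(1+2u/\sqrt d)^{-d/2}\le e^{u^2}$. Therefore
$$\mathbb E[\operatorname{err}(s)\mathbf 1\{s\ge0\}]\le e^{e^2k/16-k}\le e^{-k/2}.\tag2$$

**Step 2: random convex sets.** Let $u(t)=2e^{t^2}$. Both $u(t)$ and $u(t)+t$ take values in $[2,7]$ on $[0,1]$, and both are log-convex there. For the second function, this follows from
$$(u+t)u''-(u'+1)^2=2u^2+(4t^3-2t)u-1>0.$$
Define $u_{b,j}(t)=u(t)+t\,\mathbf 1\{b+j\text{ is odd}\}$, so that $u_{1,j}-u_{0,j}=(-1)^jt$.

For each $j$, independently take a Poisson process of points $(g,z)\in\mathbb R^d\times\mathbb R$ with intensity
$$\frac{|c_j|}{100}\,e^{-a_j\sqrt d}\;\mathcal N(0,I)(dg)\;e^z\,dz.$$
Such a point *cuts* $(t,y)\in\Omega$ if
$$(2a_j/\sqrt d)^{1/2}\,g\cdot y+\log u_{b,j}(t)>z.$$
The left side is convex and continuous in $(t,y)$. Thus the set $S_b$ of uncut points of $\Omega$ is compact and convex.

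Integrating over $z$ and then $g$, the mean number of cuts at $x\in\Omega$ is
$$\Psi_b(x)=\frac1{100}\sum_j|c_j|\,u_{b,j}(t)\,e^{-a_js}\le0.63.$$
So $\mathbb P(x\in S_b)=e^{-\Psi_b(x)}$. Since $\mathcal N(\mu_b,I)(\Omega)\ge0.17$, the expected mass of $S_b$ is at least $0.17e^{-0.63}>0.09$.

Let $Q_b$ be the probability measure proportional to $\mathbf 1_\Omega e^{-\Psi_b}\mathcal N(\mu_b,I)$. Relative to $\mathcal N(0,I)$, the two measures have unnormalized densities
$$f_0=\mathbf 1_\Omega e^{-\Psi_0},\qquad f_1=\mathbf 1_\Omega e^{t/100-\Psi_1}.$$
We have $\Psi_1-\Psi_0=(t/100)\sum_jc_je^{-a_js}$. The two exponents are at most $0.01$ and differ by at most $\operatorname{err}(s)/100$. By (2), $\mathbb E|f_0-f_1|\le e^{-k/2}$. Since $\mathbb Ef_0\ge0.09$,
$$\mathrm{TV}(Q_0,Q_1)\le12e^{-k/2}.\tag3$$

**Step 3: cuts are rarely shared.** Let $\Psi_b(x,x')$ be the mean number of Poisson points that cut both $x$ and $x'$, defined as zero unless both lie in $\Omega$. Integration over $z$ gives the minimum of two exponentials. Bounding this minimum by their geometric mean yields
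$$\Psi_b(x,x')\le\frac7{100}\sum_j|c_j|\exp\!\left(-a_j\sqrt d+\frac{a_j|y+y'|^2}{4\sqrt d}\right).$$
If $y\cdot y'\le d/2$, then $|y+y'|^2\le3d$, and the bound is at most $e^{-a_0\sqrt d/4}\le e^{-k/16}$. In all cases $\Psi_b(x,x')\le1$. For fixed $|y|^2\le d$ and standard Gaussian $y'$, the event $y\cdot y'>d/2$ has probability at most $e^{-d/8}$. Thus, for independent $X,X'\sim\mathcal N(\mu_b,I)$,
$$\omega:=\mathbb E\Psi_b(X,X')\le2e^{-k/16}.$$

For $x,x'\in\Omega$, the covariance of $\mathbf 1\{x\in S_b\}$ and $\mathbf 1\{x'\in S_b\}$ is
$$e^{-\Psi_b(x)-\Psi_b(x')}\big(e^{\Psi_b(x,x')}-1\big)\le\Psi_b(x,x').$$
The mass of $S_b$ therefore has variance at most $\omega$. By Chebyshev's inequality, it is at least $1/20$ with probability $1-o(1)$.

**Step 4: indistinguishability.** Draw independent proposals from $\mathcal N(\mu_b,I)$, independently of $S_b$. In the real experiment, keep the proposals that lie in $S_b$. In the ideal experiment, keep each proposal $x$ independently with probability $\mathbf 1_\Omega(x)e^{-\Psi_b(x)}$. The first $n$ kept points are a truncated Gaussian sample in the real experiment, and have law $Q_b^{\otimes n}$ in the ideal one.

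Consider the first $N=\lceil e^{k/50}\rceil$ proposals. Given their locations, the numbers of cuts exclusive to each proposal are independent Poisson variables. We obtain the ideal decisions by retaining these counts and replacing each proposal's count of shared cuts with an independent Poisson variable of the same mean.

The two experiments agree unless a shared cut or one of the replacement counts is nonzero. This has probability at most $3\binom N2\omega=o(1)$. With probability $1-o(1)$, the ideal experiment keeps at least $n$ of these proposals.

It follows that the law of the real sample, averaged over $S_b$ conditioned on having mass at least $1/20$, is within $o(1)$ of $Q_b^{\otimes n}$. By (3), these two averaged laws are within $o(1)$ of each other.

The events $\{|\widehat\mu-\mu_b|<1/200\}$, for $b=0,1$, are disjoint. Hence the average error probability is at least $1/2-o(1)$, and some admissible pair $(\mu_b,S)$ has error probability at least $1/3$. ∎

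## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Chords of $K$ have length at most $2R$, which gives the bound on $W$. A window is matching with probability $d^{-6j}$, so $\mathbb EW$ is the expectation of $\prod_lZ_l$ conditioned on matching.

Suppose block $l$ starts at $x$. Write $i=i_l$, and let $\ell$ be the length of the chord through $x$ in direction $e_i$. The six draws are independent and uniform on this chord, and $\mathbb E|y_2-y_3|=\ell/3$. The two differences therefore contribute a factor $\ell^2$, which cancels the densities of $y_1$ and $y_6$. If $x^+$ is the state after the block and $G$ is bounded, then
$$\mathbb E[Z_lG(x^+)\mid x]=\mathbb E\big[\mathbf 1_K(x+(t_l+\xi)e_i)\,\mathbf 1_K(x+\xi'e_i)\,G(x+\xi'e_i)\big],$$
where $\xi,\xi'$ are independent and uniform on $[-\eta,\eta]$.

Iterate this identity, and put $z_l=\sum_{r\le l}\xi'_re_{i_r}$. With $X\sim\pi$ independent of all the $\xi_l,\xi_l'$,
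$$\mathbb EW=\mathbb E\prod_{l=1}^j\mathbf 1_K\big(X+z_{l-1}+(t_l+\xi_l)e_{i_l}\big)\,\mathbf 1_K(X+z_l).$$
Setting all $\xi_l,\xi_l'$ to zero gives the desired probability. It moves each of the $2j$ arguments by at most $j\eta\le1$.

Since $K$ contains the unit ball, $(1-|z|)K\subseteq K\cap(K+z)$ for $|z|\le1$. Hence $\operatorname{vol}(K\triangle(K+z))\le2d|z|\operatorname{vol}K$. Each indicator changes with probability at most $2dj\eta$, so the total bias is at most $4dj^2\eta$. ∎

### B.2 Proof of Lemma 2

For $x\in\operatorname{int}K$, let $F(x)$ be the facet of least slack, and let $\sigma(x)$ be that slack. Ties have measure zero. Up to null sets,
$$\{F(x)=F,\ \sigma(x)\ge t\}=(1-t)\operatorname{conv}(F\cup\{0\}).$$
Thus $F(X)$ and $\sigma(X)$ are independent under $\pi$, and $\sigma(X)$ has density $d(1-t)^{d-1}$.

Call $x$ *regular* if $\sigma(x)\ge\zeta\rho$ and every facet $G$ satisfies
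$$\sigma_G(x)\ge2\rho/\gamma\qquad\text{or}\qquad|a_G-a_{F(x)}|\le\gamma\zeta/2.$$
For regular $x$, with $F=F(x)$, every $v\in V$ satisfies
$$\frac{\rho\,(a_F\cdot v)_+}{\sigma(x)}\le\rho h_v(x)\le\frac{\rho\,(a_F\cdot v)_+}{\sigma(x)}+\frac\gamma2.\tag4$$
The lower bound is immediate. For the upper bound, a facet of the first kind contributes at most $\gamma/2$ to the maximum defining $\rho h_v$. A facet of the second kind contributes at most $\rho((a_F\cdot v)_++\gamma\zeta/2)/\sigma(x)$.

**Irregular points have measure at most $\tau$.** We first show that every two-dimensional marginal density $f$ of $\pi$ is at most $d^2$. For $z$ in the unit disk of the plane, convexity gives
$$f\big((1-1/d)y+z/d\big)\ge(1-1/d)^{d-2}f(y)\ge f(y)/e.$$
These points fill a disk of area greater than $e/d^2$, so $f(y)\le d^2$.

The event $\sigma(x)<\zeta\rho$ has measure at most $d\zeta\rho$. Every other irregular point has two facets $F,G$ whose slacks are both below $\ell=2\rho/\gamma$, and for which $b=a_F-a_G$ has $|b|>\gamma\zeta/2$. Our parameters give $\ell\le\min\{1/2,|b|/4\}$. At such a point,
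$$R\,|a_F\wedge a_G|\ge\big|(a_F\cdot x)b-(b\cdot x)a_F\big|\ge(1-\ell)|b|-\ell\ge\frac{\gamma\zeta}8.$$
The first inequality uses $|x|\le R$ and the identity $\|ba_F^\top-a_Fb^\top\|_{\rm op}=|a_F\wedge b|=|a_F\wedge a_G|$.

For this pair of facets, the set where both slacks are below $\ell$ projects into a parallelogram in $\operatorname{span}(a_F,a_G)$ of area $\ell^2/|a_F\wedge a_G|$. Its measure is therefore at most $32d^2R\rho^2/(\gamma^3\zeta)$. Summing over pairs, the irregular points have measure at most
$$d\zeta\rho+\frac{16m^2d^2R\rho^2}{\gamma^3\zeta}=2d\zeta\rho=\tau.$$

**Choice of offset.** Fix $p$. The thresholds for offset $o$ have the form $10\gamma(o+lN)$. Each of the at most $2dm$ numbers $\beta_{F,v}$ is within $4\gamma$ of at most one multiple of $10\gamma$. Since $N>2dm$, some offset has no threshold within $4\gamma$ of any $\beta_{F,v}$. We take this offset.

**Part 1.** Let $x$ be regular with $1\le\rho h_p(x)<1+\gamma$, and let $F=F(x)$. By (4),
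$$r:=\rho\,(a_F\cdot p)_+/\sigma(x)\in[1-\gamma/2,\,1+\gamma).$$
In particular $a_F\cdot p>0$, and (4) gives $\rho h_v(x)\in[r\beta_{F,v},\,r\beta_{F,v}+\gamma/2]$.

If $\beta_{F,v}\le3$, then $|\rho h_v(x)-\beta_{F,v}|<4\gamma$, so the two numbers lie in the same bin. If $\beta_{F,v}>3$, both exceed 2 and lie in the last bin. Thus the bins at $x$ form exactly the facet word of $F(x)$. A fragment that belongs to no facet word can occur only at irregular points, which proves part 1.

**Part 2.** Let $F$ be heavy and put $a=a_F\cdot p=\|a_F\|_\infty\in[1/(R\sqrt d),1]$. Then every $\beta_{F,v}\le1$, so the word of $F$ uses only bounded bins. Consider the event
$$F(x)=F,\qquad\frac{\rho a}{1+\gamma/2}<\sigma(x)\le\rho a.$$
This interval has length at least $\rho a\gamma/3$. Since $\rho\le1/(2d)$, the density of $\sigma(X)$ on it is at least $d/2$. The event therefore has measure at least
$$\theta\cdot\frac d2\cdot\frac{\rho a\gamma}3\ge\frac{\theta\rho\gamma}{6R}=5\tau.$$
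Its regular points have measure at least $4\tau$. By (4) they satisfy $1\le\rho h_p(x)<1+\gamma$, and by the argument for part 1 their bins form the word of $F$. ∎

### B.3 Proof of Lemma 3

Order the monomials in $x_1,\dots,x_n$ by degree and then lexicographically. Call a monomial *standard* if, as a function on $\mathcal C$, it is not a linear combination of smaller monomials. The standard monomials form a basis of $\mathbb R^{\mathcal C}$.

Multiplication preserves the order, so every divisor of a standard monomial is standard. Since $\prod_{a\in[q]}(x_i-a)$ vanishes on $\mathcal C$, all exponents in a standard monomial are below $q$.

Suppose a standard monomial involves $k$ distinct variables. The $2^k$ square-free monomials in those variables are then linearly independent on $\mathcal C$. But they depend only on a restriction that takes fewer than $2^k$ values, which is a contradiction. Every standard monomial is therefore a product of $k-1$ factors $x_i^a$ with $0\le a<q$. There are at most $(nq)^{k-1}$ such products. ∎

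### B.4 Proof of Lemma 4

The three draws are independent, with density proportional to $w\mathbf 1_S$ on the current line. Given their minimum $l$ and maximum $r$, the middle draw has density proportional to $w\mathbf 1_S$ on $(l,r)$. This interval lies in $S$, so the density is proportional to $w$.

As a function of the middle value, $\xi w$ is the derivative of $g\psi w$. That function is Lipschitz on $[l,r]$ and vanishes at both endpoints. Its derivative thus integrates to zero. ∎

### B.5 Proof of Lemma 5

On each line parallel to $e_i$, the points $x\in S$ with $x+te_i\notin S$ form an interval of length at most $|t|$. The conditional density of the untruncated Gaussian is at most 1, because its variance is $1/\Theta_{ii}\ge1$. These points therefore have Gaussian mass at most $|t|$, and $\pi$-measure at most $|t|/\alpha$.

For the second claim, put $s=|t|/r$. We may assume $s<1$. Every point $x$ of $S'=(1-s)S+sz\subseteq S$ satisfies $x+te_i\in S$. The quadratic form in the exponent of $w$ is convex and nonnegative, so
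$$w((1-s)x+sz)\ge w(x)\,e^{-s|z-\mu|^2/2}.$$
Hence $\pi(S')\ge(1-s)^de^{-s|z-\mu|^2/2}\ge1-s(d+|z-\mu|^2)$. ∎

### B.6 Proof of Lemma 6

Let $f_i(\cdot\mid x)$ be the conditional density of coordinate $i$ under $\pi$. Call $x\in S$ *good* if $|x-\mu|\le R_0$ and, for every $i$,
$$x\pm3\lambda e_i\in S\qquad\text{and}\qquad f_i(x_i\mid x)\ge\lambda.$$
The event that $|X_i-\mu_i|\le R_0$ and $f_i(X_i\mid X)<\lambda$ has probability at most $2R_0\lambda$. A stationary state therefore fails to be good with probability at most
$$D/R_0+6d\Gamma\lambda+2dR_0\lambda\le2p.$$

For good $x$ and $|u|\le3\lambda$, the point $x+ue_i$ lies in $S$. Since $\lambda\le1/(6R_0)$,
$$\frac{f_i(x_i+u\mid x)}{f_i(x_i\mid x)}=\exp\big(us_i(x)-\Theta_{ii}u^2/2\big)\in[1/2,2].$$
The density integrates to one, so $f_i(x_i\mid x)\le1/(3\lambda)$. Hence
$$\lambda/2\le f_i(x_i+u\mid x)\le1/\lambda\qquad\text{for }|u|\le3\lambda.\tag5$$

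**Good states contribute to $\bar A_i$.** For $v=(v_0,v')\in\mathbb R\times\mathbb R^d$, define
$$G(v)=\sum_{t<n,\ X_t\text{ good}}(v\cdot\psi(X_t))^2.$$
Suppose $X_t=x$ is good. With probability $d^{-3}$, the next three updates are at $i$. Restrict their displacements from $x_i$ to $[-3\lambda,-2\lambda]$, $[-\lambda,\lambda]$ and $[2\lambda,3\lambda]$, respectively. Then $g\ge\lambda$. By (5) and Jensen's inequality, the contribution of this window to $v^\top\bar A_iv$ is at least
$$d^{-3}\Big(\frac\lambda2\Big)^3\lambda^3\int_{-\lambda}^{\lambda}\big(v\cdot\psi(x+ue_i)\big)^2du\ge\frac{\lambda^7}{4d^3}\big(v\cdot\psi(x)\big)^2.$$
Summing over $t$ gives
$$v^\top\bar A_iv\ge\frac{\lambda^7}{4d^3}G(v).\tag6$$

**Good states span all directions.** For $0\le t\le n-2$, call the step from $X_t$ to $X_{t+1}$ *useful* if both states are good and $|X_{t+1}-X_t|\ge p\lambda$. By stationarity and (5), a step fails to be useful with probability at most $6p$.

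Each of the following events has probability at least $1-\delta/4$:

- At most $24pn/\delta\le n/(4d)$ steps fail to be useful, by Markov's inequality.
- Every coordinate is selected in at least $n/(2d)$ of these steps, by Chebyshev's inequality and a union bound.
- The state $X_0$ is good.

On their intersection, each coordinate has at least $n/(4d)$ useful steps. A step changes only one coordinate, so for every $v$,
$$\frac n{4d}\,p^2\lambda^2|v'|^2\le\sum_{t\text{ useful}}\big(v\cdot\psi(X_{t+1})-v\cdot\psi(X_t)\big)^2\le4G(v).$$
There are also at least $n/4$ good times, and at each of them $|X_t-X_0|\le2R_0$. Averaging over these times gives $v_0^2\le8G(v)/n+8R_0^2|v'|^2$. Therefore
$$|v|^2\le\frac{152\,dR_0^2}{np^2\lambda^2}\,G(v)\le\frac{2G(v)}{n\lambda^4}.$$
Finally, $\lambda\le p^2/(8d)\le1/(8d^3)$. Combining the last display with (6) gives
$$\bar A_i\succeq\frac{n\lambda^{11}}{8d^3}I\succeq n\lambda^{12}I.\qquad∎$$
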